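# THE EXPECTED NUMBER OF PIVOTS IN A DYNAMIC LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A solvable linear program in $n$ variables extends over many periods, and at each date a bounded number of equations link the earlier variables to the later ones. The coefficient matrix is otherwise arbitrary and is never perturbed.

If bounds and costs are relaxed at random within a fixed tolerance, the self-dual parametric simplex method takes $O(n)$ expected pivots, provided the starting tableau and the average size of the optimal primal and dual variables stay bounded. A variant in which nonbasic variables rest at random levels, given a bound on the solution, takes $n$ pivots times a factor logarithmic in $n$, the accuracy, and these sizes. Both results come from a combinatorial inequality for nearly square block triangular bases. The constants grow exponentially with the number of linking equations. For the underlying bound on parametric paths this is shown to be unavoidable, and that bound fails when the periods form a tree.

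## TABLE OF CONTENTS

1. Introduction
2. The Dynamic Problem
3. Optimality Conditions and the Parametric Path
4. A Special Property of the Bases
5. The Expected Number of Pivots
6. Relaxed Bounds and Costs
7. The General Case with High Accuracy Required
8. The Dependence on the Spread
9. Comparison with Earlier Results

## 1. INTRODUCTION

Johnson and Dantzig [1] solved a production smoothing problem by a graphical form of the simplex method. They traced the ease of each iteration to the nearly square block triangular form of the system, and reported that few iterations were usually needed. They proved the first point but not the second. Later experience has been that the number of iterations grows about linearly with the size of a problem [2].

Any theorem to this effect needs a qualification. Goldfarb's cubes [3] have at most three consecutive variables in each inequality, yet they carry parametric paths of exponential length. Most probabilistic explanations randomize the matrix or the directions of the inequalities, which destroys a production model. Those that keep the model intact [9, 10] give polynomial bounds, but not linear ones.

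We consider all problems in which the number of basic variables up to any date is determined to within $k$. We call $k$ the spread. Production smoothing has $k\le2$. For fixed $k$ it will be shown that the self-dual parametric method, with bounds and costs relaxed at random, takes $O(n)$ expected pivots on a solvable problem. Here the tolerance is fixed, and the starting tableau and the average size of the solution are bounded (§6). The order $n$ cannot be improved, since a pivot changes only one column. A piecewise linear form of the method, at the price of a factor $\log n$, depends only logarithmically on the accuracy and on bounds for the tableau and the solution (§7). An example shows that the constant for general parametric paths must be exponential in $k$ (§8).

The upper bounds rest on two facts:

(1) The frequency of an exchange is at most a weighted geometric mean of two quantities, one belonging to the basis and one to the pivot. Each of these has a total that is easy to bound.

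(2) For bounded spread, summing such geometric means over all exchanges costs a factor of order $\sqrt n$ rather than $n$. This is the main step, and it does not involve the numerical values of the coefficients.

## 2. THE DYNAMIC PROBLEM

Let $A$ be a real $m\times n$ matrix of rank $m$, with its columns listed in order of time. The problem is to

$$\text{minimize } c\cdot x\quad\text{subject to}\quad Ax=b,\quad x\ge0. \tag{1}$$

Prices $p$ give reduced costs $v=c-A^{\mathsf T}p$. A pair $(x,v)$ with $Ax=b$ is called *$\varepsilon$-optimal* if $|\min(x_i,v_i)|\le\varepsilon$ for every $i$. For $\varepsilon=0$ this is exact optimality.

Write $A_S$ for the submatrix on a set $S$ of columns and $S^c$ for the complementary set. A *basis* is a set $B$ of $m$ independent columns, and its *tableau* is $A_B^{-1}A_{B^c}$. Norms without a subscript are Euclidean, and $\mathbf 1_S$ is the indicator vector of $S$.

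The matrix has *spread* at most $k$ if, for each $t$, the number $|B\cap\{1,\dots,t\}|$ varies by at most $k$ as $B$ runs through the bases. This is the path-width of the ordered column matroid [11], and row operations do not change it. Throughout we put

$$K=(2+\sqrt2)^{k+1}.$$

The number $|B\cap\{1,\dots,t\}|$ is at most the rank of the first $t$ columns, and at least $m$ minus the rank of the others. Hence the spread is at most $k$ if at most $k$ rows have nonzero entries on both sides of any cut. For instance, with $q$ equations per period and each variable confined to two consecutive periods, the spread is at most $2q$. Each further equation running over the whole horizon adds at most one to this bound.

**Example 1.** In the general problem of [1], production $x_t$, stock $u_t$, and the increase $y_t$ and decrease $y_t^*$ of production satisfy

$$x_t-x_{t-1}-y_{t-1}+y^*_{t-1}=0,\qquad u_{t-1}+x_t-u_t=r_t\qquad(t=1,\dots,T).$$

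List the variables period by period as $y_{t-1},y^*_{t-1},x_t,u_t$. At most two equations cross any cut, so $n=4T$, $k\le2$ and $K<40$.

## 3. OPTIMALITY CONDITIONS AND THE PARAMETRIC PATH

It is convenient to treat the more general problem

$$\text{minimize }(c+\lambda c')\cdot x+\sum_i\varphi_i(x_i)\quad\text{subject to}\quad Ax=b+\lambda b', \tag{2}$$

where $0\le\lambda\le1$ and each $\varphi_i$ is convex and piecewise linear, with the value $+\infty$ allowed. Put $v=c+\lambda c'-A^{\mathsf T}p$. In the graphical form due to Minty [12], the optimality conditions are

$$(x_i,v_i)\in\Gamma_i\qquad(i=1,\dots,n), \tag{3}$$

where $\Gamma_i$ is the graph of $-\partial\varphi_i$.

Each $\Gamma_i$ is a descending *staircase*. Omitting the index $i$, it has strictly increasing abscissas $a_j$ and strictly decreasing heights $s_j$. A horizontal piece at height $s_j$ runs from $a_j$ to $a_{j+1}$. A vertical piece at $a_j$ runs from $s_{j-1}$ down to $s_j$. There may be countably many pieces, and end pieces, if any, are infinite. For problem (1) the staircase consists of the two positive half-axes.

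The following assumptions are made in §§3 and 5.

- The vectors $b,b',c,c'$ are fixed and the staircases are random, each with a fixed index set of pieces.
- The $n$ sequences of abscissas and the $n$ sequences of heights are mutually independent. Dependence within one sequence is allowed.
- Each finite $a_j$ has a density $f_j$, and each finite $s_j$ has a density $g_j$.
- Problem (2) is almost surely solvable at $\lambda=0$ and $\lambda=1$.

Let $\Omega$ be the $(n+1)$-dimensional affine space of points $\omega=(\lambda,x,p)$ with $Ax=b+\lambda b'$. A *solution* is a point of $\Omega$ satisfying (3). Put $\mu=b'\cdot p-c'\cdot x$. For sets of $m-1$, $m$ and $m+1$ columns respectively, put

$$\Delta_S=|\det(A_S,b')|,\qquad \Delta_S=|\det A_S|,\qquad \Delta_S=\left|\det\begin{pmatrix}A_S\\ (c'_S)^{\mathsf T}\end{pmatrix}\right|.$$

We first describe the set of solutions. At a solution, let $H$ be the set of indices lying inside horizontal pieces and $Z$ the set lying at corners. Then $x_i$ is an abscissa for $i\notin H$, and $v_i$ is a height for $i\in H\cup Z$. For each of the countably many choices of pieces and corners, these random numbers have a joint density.

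Every vector $y$ with $y^{\mathsf T}A_H=0$, and every vector $u$ supported on $H\cup Z$ with $Au=0$, gives a relation between these numbers and $\lambda$:

$$y^{\mathsf T}Ax=y\cdot b+\lambda\,y\cdot b',\qquad u\cdot v=u\cdot c+\lambda\,u\cdot c'.$$

A nontrivial relation free of $\lambda$ holds with probability zero. So almost surely there is at most one independent relation, and if there is one it involves $\lambda$. By the same argument there is none at $\lambda=0$ or $1$. Counting ranks leaves three possibilities.

(a) $Z$ is empty and $H=B$ is a basis. The solution lies on a *basic segment* of type $B$, along which $\lambda$ varies.

(b) $Z$ is empty and $H=S$ has $m\pm1$ elements, with $\Delta_S>0$. The solution lies on a segment along which $\lambda$ is fixed and $\mu$ varies. We call this segment a *pivot* of type $S$. It is a dual simplex step if $|S|=m-1$ and a primal simplex step if $|S|=m+1$.

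(c) $Z=\{i\}$. The solution is a *junction* between one basic segment, of type $B$, and one pivot, of type $S=B\pm i$.

For the differences between any two solutions, the descent of the staircases gives

$$\delta\lambda\,\delta\mu=-\sum_i\delta x_i\,\delta v_i\ \ge0. \tag{4}$$

If $\delta\lambda=0$, every term vanishes, so the two solutions share a piece of every staircase. If one of them is of kind (a) or (b), the other therefore lies on the closure of the same segment. Thus basic segments have disjoint ranges of $\lambda$, and distinct pivots occur at distinct values of $\lambda$. By (4), the total variation of $\mu$ along pivots with $0<\lambda<1$ is at most

$$G=\mu(1)-\mu(0)=-\big(x(1)-x(0)\big)\cdot\big(v(1)-v(0)\big). \tag{5}$$

In particular every such pivot is bounded and has two junctions.

Let $N$ be the number of pivots with $0<\lambda<1$. When $N$ is finite, the segments form a broken line from $\lambda=0$ to $\lambda=1$, and the parametric simplex method [2, 13] follows it in $N$ iterations. An iteration consists of ratio tests and a bounded number of linear solves with a basis of $A$. A step that merely carries one variable from one piece to the next is counted as a pivot.

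## 4. A SPECIAL PROPERTY OF THE BASES

**Theorem 1:** *Let $A$ have spread at most $k$. Let $\psi\ge0$ be a function on its bases, $\chi\ge0$ a function on sets of $m+1$ columns, and $w_1,\dots,w_n\ge0$. Then*

$$\sum_B\sum_{i\notin B}w_i\,\psi(B)\,\chi(B+i)\le K\,\|w\|\,\|\psi\|\,\|\chi\|.$$

*The same holds for $i\in B$ and $\chi(B-i)$, with $\chi$ a function on sets of $m-1$ columns.*

For $w_i=1$ the factor is $K\sqrt n$. If every set of $m$ columns were a basis, constant functions would require about $\sqrt{m(n-m)}$.

**Proof:** For $h\in\mathbb Z^n$, let $h^{(i)}$ be obtained by adding 1 to $h_i,\dots,h_n$. The *inner times* of an interval $Y=[l,l']$ of indices are the $t$ with $l\le t<l'$. Write $w^2(Y)=\sum_{i\in Y}w_i^2$. We prove the following statement by induction on $r\ge0$.

*Let $Y_0$ be an interval and $J$ a set of $r$ consecutive integers. Let $\psi,\chi\ge0$ be finitely supported on $\mathbb Z^n$. To each $h$ in the support of $\psi$ assign an interval $I(h)\subseteq Y_0$, possibly empty, such that $h_t\in J$ at all its inner times. Then*

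$$\sum_h\sum_{i\in I(h)}w_i\,\psi(h)\,\chi(h^{(i)})\le(2+\sqrt2)^r\sqrt{w^2(Y_0)}\;\|\psi\|\,\|\chi\|. \tag{6}$$

If $r=0$, each $I(h)$ contains at most one index. Since $h$ is determined by $h^{(i)}$ and $i$, Schwarz's inequality gives (6).

Now let $r\ge1$. After a translation, $J=\{1,\dots,r\}$. Call an index $i$ of $I(h)=[l,l']$

- *early* if $h_t\ne1$ for all $l\le t<i$;
- *late* if $h_t\ne r$ for all $i\le t<l'$;
- *central* if it is neither early nor late.

The early indices form an interval at whose inner times $h_t\in\{2,\dots,r\}$. The late ones form an interval at whose inner times $h_t\in\{1,\dots,r-1\}$. By induction, each class satisfies (6) with constant $C=(2+\sqrt2)^{r-1}$. It remains to obtain the constant $\sqrt2\,C$ for the central pairs $(h,i)$.

Let the *window* of $h$ be the largest interval $Y$ with $I(h)\subseteq Y\subseteq Y_0$ at whose inner times $h_t\in J$. Take a central pair with window $Y$ and put $h'=h^{(i)}$. At the inner times of $Y$,

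$$1\le h'_t\le r\quad(t<i),\qquad 2\le h'_t\le r+1\quad(t\ge i),$$

and both values $1$ and $r+1$ occur. Let $u$ be the last inner time with $h'_u=1$, and $u'$ the first with $h'_{u'}=r+1$. These depend only on $h'$ and $Y$, and

$$u<i\le u',\qquad 2\le h'_t\le r\quad(u<t<u').$$

Thus $[u,u']$ is an upcrossing of $h'$ from $1$ to $r+1$.

Let $\psi_Y$ be the restriction of $\psi$ to sequences with window $Y$. Let $\chi_Y$ be the restriction of $\chi$ to sequences $h'$ arising from central pairs with that window. We apply the induction hypothesis *with the two sides exchanged*. The sequences are the $-h'$, the assigned intervals are $[u+1,u']\subseteq Y$, and $(-h')^{(i)}=-h$. Only $r-1$ values occur at the inner times. Hence the central pairs with window $Y$ contribute at most

$$C\sqrt{w^2(Y)}\,\|\psi_Y\|\,\|\chi_Y\|.$$

Each $h$ has only one window. Summing over $Y$ by Schwarz's inequality bounds the central terms by

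$$C\,\|\psi\|\Big(\sum_{h'}\chi(h')^2\sum_{Y\text{ arising with }h'}w^2(Y)\Big)^{1/2}. \tag{7}$$

Fix $h'$. A window arising with $h'$ is determined by its upcrossing. Within $Y_0$, its inner times extend to the left of $u$ as long as $1\le h'_t\le r$, and to the right of $u'$ as long as $2\le h'_t\le r+1$. Distinct upcrossings are disjoint, so three distinct windows have upcrossings

$$u_1<u_1'<u_2<u_2'<u_3<u_3'.$$

The first window cannot have $u_2$ as an inner time, so all its indices are at most $u_2$. The third cannot have $u_2'$ as an inner time, so all its indices exceed $u_2'$. No index therefore lies in three windows, and the inner sum in (7) is at most $2w^2(Y_0)$. This proves (6).

Finally, encode each set $S$ of columns by

$$h_t=|S\cap\{1,\dots,t\}|-\min_B|B\cap\{1,\dots,t\}|,$$

and extend $\psi$ and $\chi$ by zero. For a basis all $h_t$ lie in $\{0,\dots,k\}$, and adjoining column $i$ changes $h$ into $h^{(i)}$. Apply (6) with $r=k+1$ and $I(h)=Y_0=[1,n]$. For the deletion of a column use $-h$. ∎

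## 5. THE EXPECTED NUMBER OF PIVOTS

For one staircase, define the densities of its horizontal pieces, vertical pieces and corners by

$$P(x,v)=\sum_jg_j(v)\Pr(a_j<x<a_{j+1}),\qquad Q(x,v)=\sum_jf_j(x)\Pr(s_j<v<s_{j-1}),$$

$$D(x,v)=\sum_jf_j(x)\big(g_{j-1}(v)+g_j(v)\big).$$

The density of an infinite endpoint is taken to be zero. On $\Omega$, the functions $P_i,Q_i,D_i$ of the $i$th staircase are evaluated at $(x_i,v_i)$.

**Theorem 2:** *Let $A$ have spread at most $k$, and make the assumptions of §3. Suppose that $D_i^2\le W_iP_iQ_i$ for finite functions $W_i\ge0$, and put $W=\sum_i\mathrm E\sup_{\Gamma_i}W_i$. Then*

$$\mathrm EN\le K\sqrt{W\,\mathrm EG/2}.$$

**Proof:** Give $\Omega$ the volume element $d\omega=d\lambda\,dx_{B^c}\,dp/\Delta_B$. It does not depend on the basis, because an exchange from $B$ to $B'$ multiplies $dx_{B^c}$ by $\Delta_{B'}/\Delta_B$.

Let $S=B\pm i$ with $\Delta_S>0$. We need three other systems of coordinates on $\Omega$:

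$$d\lambda\,dx_{B^c}\,dv_B=\Delta_B^2\,d\omega,\qquad d\mu\,dx_{S^c}\,dv_S=\Delta_S^2\,d\omega,\qquad dx_{(B\cap S)^c}\,dv_{B\cup S}=\Delta_B\Delta_S\,d\omega. \tag{8}$$

All these changes of variables are block triangular. Replacing $p$ by $v_B$ gives a factor $\Delta_B$, which proves the first identity.

Suppose $S=B-i$. By Cramer's rule, replacing $\lambda$ by $x_i$ gives a factor $\Delta_S/\Delta_B$. Then replacing $p$ by $(v_S,\mu)$ gives $\Delta_S$, and replacing it by $v_B$ gives $\Delta_B$. These are the second and third identities.

Suppose $S=B+i$. Replacing $(\lambda,p)$ by $v_S$ gives $\Delta_S$, which is the third identity. Then replacing $x_i$ by $\mu$ gives $|c'_i-c'_B\cdot A_B^{-1}A_i|=\Delta_S/\Delta_B$, which is the second.

Put $\pi_S=\prod_{j\in S}P_j\prod_{j\notin S}Q_j$, and restrict all integrals to $0<\lambda<1$. For any function $F\ge0$ on $\Omega$ we have

$$\mathrm E\int_{\text{segments of type }B}F\,d\lambda=\int F\,\Delta_B^2\,\pi_B\,d\omega, \tag{9}$$

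$$\mathrm E\int_{\text{pivots of type }S}|d\mu|=\int\Delta_S^2\,\pi_S\,d\omega, \tag{10}$$

$$\mathrm E\,\#\{\text{junctions of types }B,S\}=\int\Delta_B\Delta_S\,D_i\prod_{j\in B\cap S}P_j\prod_{j\notin B\cup S}Q_j\;d\omega. \tag{11}$$

To verify (9), choose a horizontal piece for each $j\in B$ and a vertical piece for each $j\notin B$. Their heights and abscissas have a product density, and together with $\lambda$ they determine $\omega$. The point $\omega$ lies on the corresponding segment exactly when each remaining coordinate falls between the endpoints of its piece. Those endpoints belong to sequences independent of each other and of the numbers already fixed, so the probabilities multiply. Change variables by (8) and sum over the choices of pieces. This gives (9).

The same argument with $\mu$ in place of $\lambda$ gives (10). For (11), choose a corner of $\Gamma_i$ and a piece of every other staircase. The resulting $n+1$ random numbers determine $\omega$, and the third identity in (8) applies.

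At a fixed $\omega$ put

$$\psi(B)=\Delta_B\sqrt{\pi_B},\qquad\chi(S)=\Delta_S\sqrt{\pi_S},\qquad w_i=\sqrt{W_i}.$$

By hypothesis, the integrand of (11) is at most $w_i\psi(B)\chi(S)$. Apply Theorem 1 to each of the two sizes of $S$. The sum of all the integrands is at most $\sqrt2K\|w\|\|\psi\|\|\chi\|$, where $\|\chi\|$ now includes both sizes. There are $2N$ junctions, so

$$2\,\mathrm EN\le\sqrt2\,K\Big(\int\|w\|^2\|\psi\|^2d\omega\Big)^{1/2}\Big(\int\|\chi\|^2d\omega\Big)^{1/2}.$$

By (9) the first integral is at most $W$. By (10) and (5) the second is at most $\mathrm EG$. ∎

## 6. RELAXED BOUNDS AND COSTS

Fix a tolerance $\sigma>0$. In problem (1), replace $x_i\ge0$ by $x_i\ge-\xi_i$ and $c_i$ by $c_i+\eta_i$. The $2n$ numbers $\xi_i/\sigma$ and $\eta_i/\sigma$ are drawn independently with density $2(2-t)$ on $[1,2]$. The staircase $\Gamma_i$ then has a single corner, at $(-\xi_i,-\eta_i)$.

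Both the primal and the dual constraints have been weakened, so a solvable problem stays solvable. A solution of the relaxed problem is $2\sigma$-optimal for (1).

The self-dual parametric method [2] starts from any basis $B$. It adds a common amount to the values of the basic variables and to the reduced costs of the others, so that $B$ becomes optimal. It then lowers this amount to zero. Let

- $\Theta$ = a bound on the absolute row and column sums of the tableau of $B$;
- $\Lambda_0$ = the largest absolute basic value or reduced cost of $B$ in (1);
- $\Lambda=\Lambda_0+2\sigma(1+\Theta)$.

**Theorem 3:** *Let $A$ have spread at most $k$, and relax the bounds and costs as above.*

*(i) Along any segment of right-hand sides and costs fixed in advance, whose relaxed end problems are almost surely solvable,*

$$\mathrm EN\le\frac K\sigma\sqrt{8n\,\mathrm EG}.$$

*(ii) If (1) has an optimal pair with $\|x^*\|_1+\|v^*\|_1\le n\bar M$, the self-dual parametric method solves the relaxed problem in an expected number of pivots at most*

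$$6K\,\frac{\sqrt{\Lambda(\bar M+2\sigma)}}{\sigma}\;n.$$

**Proof:** The hazard rate of the given density is $\alpha(t)=2/(2-t)$ on $[1,2)$. Put $\alpha=0$ elsewhere. Then

$$D_i=\sigma^{-1}\alpha(-x_i/\sigma)\,P_i=\sigma^{-1}\alpha(-v_i/\sigma)\,Q_i,$$

so we may take $W_i=\sigma^{-2}\alpha(-x_i/\sigma)\,\alpha(-v_i/\sigma)$. On $\Gamma_i$ we have $-x_i\le\xi_i$ and $-v_i\le\eta_i$. Also $\alpha$ is nondecreasing below 2, and $\mathrm E\,\alpha(\xi_i/\sigma)=4$. Hence $W\le16n/\sigma^2$, and Theorem 2 gives (i).

For (ii), put $X=x+\xi$ and $V=v+\eta$. At every solution these are nonnegative and $X\cdot V=0$. Therefore

$$G=X(0)\cdot V(1)+X(1)\cdot V(0).$$

Take the segment from $(b+\Lambda A\mathbf 1_B,\ c+\Lambda\mathbf 1_{B^c})$ to $(b,c)$. The relaxation contributes at most $2\sigma(1+\Theta)$ in absolute value to each entry of $X_B$ and $V_{B^c}$. So $B$ is optimal at the start, and all entries of $X(0)$ and $V(0)$ lie in $[0,2\Lambda]$.

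At the end, $x-x^*$ is in the null space of $A$ and $v-v^*$ is in its row space. Their orthogonality reads

$$X\cdot(\eta+v^*)+V\cdot(\xi+x^*)=(\xi+x^*)\cdot(\eta+v^*)\le4n\sigma^2+2n\sigma\bar M.$$

The left side is at least $\sigma(\|X\|_1+\|V\|_1)$. Thus $G\le4\Lambda n(\bar M+2\sigma)$, and (ii) follows from (i). ∎

No condition has been placed on the inverses of the bases met along the way.

**Example 1 (continued).** Start from the basis consisting of all $x_t$ and $y_t$. Its equations express $x_t$ through a first difference of the stocks, and $y_t$ through $y_t^*$ and a second difference, so $\Theta=6$ will do. If requirements, initial conditions and unit costs are bounded, then so is $\Lambda_0$. For fixed $\sigma$ and bounded $\bar M$, production smoothing therefore takes a bounded expected number of pivots per period, whatever the shape of the requirement schedule.

## 7. THE GENERAL CASE WITH HIGH ACCURACY REQUIRED

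Theorem 3 is weak when the tolerance is very small or the problem is badly scaled. We now use staircases with many steps, which follow the hyperbola $x_iv_i=1$ of the logarithmic barrier. The data move as in an infeasible interior point method [14]. Every iteration is still a pivot on a basis of $A$, but the nonbasic variables rest at random positive levels.

**Theorem 4:** *Let $A$ have spread at most $k$. Suppose a number $M>0$ is given such that (1) has an optimal pair with all $x_i^*,v_i^*\le M$. Start from any basis, with $\Theta$ as in §6. The randomized parametric method described below finds an $\varepsilon$-optimal pair in an expected number of pivots at most $42Kn(I+J)$, where*

$$I=\lceil\log_2\big(24n(1+\Theta)\big)\rceil,\qquad J=\lceil\log_2(1+3\sqrt n\,M/\varepsilon)\rceil.$$

**Proof:**

*Step 1. The staircases.* Give $\Gamma_i$ the abscissas $a_j=2^j\xi_i$ and heights $s_j=2^{-j}\eta_i$, for all integers $j$. Here the numbers $\ln\xi_i$ and $\ln\eta_i$ are independent with density $\ell(t)=e^{-2|t|}$. Then $\mathrm E\xi_i=\mathrm E\xi_i^{-1}=4/3$, and

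$$\xi_i\eta_i\le x_iv_i\le2\xi_i\eta_i\quad\text{on }\Gamma_i. \tag{12}$$

The integral of $\ell$ over an interval of length $\ln2$ is at least $3/8$ times its value at either end. Hence, for $x>0$,

$$f_j(x),\ f_{j+1}(x)\ \le\ \frac8{3x}\Pr(a_j<x<a_{j+1}), \tag{13}$$

and likewise for the heights. It follows that $D_i\le16P_i/(3x_i)$ and $D_i\le16Q_i/(3v_i)$ in the positive quadrant, outside which $D_i=0$. Take $W_i=256/(9x_iv_i)$ in that quadrant and $W_i=0$ elsewhere. By (12), $W\le51n$.

*Step 2. The stages.* For $j\ge0$ put

$$\hat x^j=2^{-j}\mathbf 1+(2^j-1)x^*/M,\qquad\hat v^j=2^{-j}\mathbf 1+(2^j-1)v^*/M.$$

Let $\Pi_j$ be the problem with these staircases and the known data

$$\text{right-hand side }\ 2^{-j}A\mathbf 1+(2^j-1)b/M,\qquad\text{costs }\ 2^{-j}\mathbf 1+(2^j-1)c/M.$$

The vector $\hat x^j>0$ is feasible for $\Pi_j$, and $\hat v^j>0$ is a vector of reduced costs for it. By (12), each $\varphi_i$ tends to infinity at zero and decreases only logarithmically at infinity. So $\Pi_j$ has a solution $(x^j,v^j)$.

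Complementarity of $x^*$ and $v^*$ gives $\hat x^j\cdot\hat v^j\le n$. Orthogonality of $x^j-\hat x^j$ and $v^j-\hat v^j$ gives

$$Z_j:=\hat v^j\cdot x^j+\hat x^j\cdot v^j=x^j\cdot v^j+\hat x^j\cdot\hat v^j,$$

and $\mathrm EZ_j\le5n$ by (12).

Let $\delta$ denote the change from $\Pi_j$ to $\Pi_{j+1}$. Each coordinate of $\hat x$ and $\hat v$ is multiplied by a factor between $1/2$ and $3$. Its absolute change is thus at most twice its old value, and at most its new value. Since $\delta x-\delta\hat x$ is orthogonal to $\delta v-\delta\hat v$,

$$G=\delta\hat x\cdot\delta\hat v-\delta\hat v\cdot\delta x-\delta\hat x\cdot\delta v\le n+2Z_j+Z_{j+1}.$$

So $\mathrm EG\le16n$. By Theorem 2, the segment between $\Pi_j$ and $\Pi_{j+1}$ takes at most $21Kn$ expected pivots in either direction.

*Step 3. The start.* Let $B$ be the given basis. Form the stages $\Pi'_j$ of the artificial problem with right-hand side $A\mathbf 1_B$, costs $\mathbf 1_{B^c}$, and $M=1$. Its optimal pair is $(\mathbf 1_B,\mathbf 1_{B^c})$. Note that $\Pi'_0=\Pi_0$.

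Put $\beta=2^I-1+2^{-I}$. Accept the random staircases if

- all $\xi_i,\eta_i\le2\sqrt n$; and
- the interval $[\beta-1,\beta+1]$ contains no abscissa of $\Gamma_i$ for $i\in B$, and no height of $\Gamma_i$ for $i\notin B$.

Otherwise draw them again. The first condition fails with probability at most $2n/(8n)=1/4$. By (13), $\sum_jf_j(x)\le8/(3x)$. Since $\beta-1\ge22n$, the second condition also fails with probability at most $1/4$. Conditioning on acceptance therefore at most doubles the expected number of pivots.

For accepted staircases, $\Pi'_I$ is solved directly. For $i\in B$ choose the horizontal piece over $x_i=\beta$. For $i\notin B$ choose the vertical piece at $v_i=\beta$. By (12), this fixes the entries of $v_B$ and $x_{B^c}$ in $(0,8n/\beta]$. That interval also contains $2^{-I}$, the corresponding entry of $\hat v^I$ and $\hat x^I$. The linear equations then give entries of $x_B$ and $v_{B^c}$ within $8n\Theta/\beta\le1$ of $\beta$. These lie on the chosen pieces, so (3) holds.

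*Step 4. The finish.* Follow the $I+J$ segments

$$\Pi'_I\to\cdots\to\Pi'_0=\Pi_0\to\cdots\to\Pi_J,$$

and return

$$x=\frac{M(x^J-2^{-J}\mathbf 1)}{2^J-1},\qquad v=\frac{M(v^J-2^{-J}\mathbf 1)}{2^J-1}.$$

Then $Ax=b$, and $v$ is a vector of reduced costs for $c$. By (12), $0<\min(x_i^J,v_i^J)\le\sqrt{8n}$. The choice of $J$ makes the pair $\varepsilon$-optimal. ∎

## 8. THE DEPENDENCE ON THE SPREAD

One might hope to replace $K$ by a polynomial in $k$, or to allow periods that branch like a tree. The next theorem excludes both for Theorem 3(i).

**Theorem 5:** *For every $d\ge1$ there are problems with arbitrarily large $n$ and spread at most $3d+1$, together with a segment of right-hand sides, having the following property. Under the relaxation of §6 with $\sigma=1$, both ends are solvable, $G\le16n$, and*

$$\mathrm EN\ge(1.24)^d\,n/16.$$

**Proof:**

*Step 1. A tree of equations.* Let the columns of the $3\times6$ matrix $(A^1,g^1)$ be unit vectors along the six long diagonals of a regular icosahedron. Their inner products are $\pm1/\sqrt5$, and their outer products sum to twice the identity. Define a system $A^dX=\lambda g^d$ in $\nu=5^d$ variables recursively. The system of depth $d+1$ results from eliminating the five unrestricted variables $y_a$ from

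$$A^1y=\lambda g^1,\qquad A^dX^a=y_a\,g^d\quad(a=1,\dots,5). \tag{14}$$

The solution of least norm of $A^1y=g^1$ is $(A^1)^{\mathsf T}g^1$, with entries $\pm1/\sqrt5$. By induction, that of $A^dX=g^d$ has entries $\pm1/\sqrt\nu$.

Let $\psi_d(B)=|\det A^d_B|$ and $\chi_d(S)=|\det(A^d_S,g^d)|$, multiplied by a common constant so that $\|\psi_d\|=1$. We claim that $\|\chi_d\|=1$ and

$$\rho_d:=\sum_B\sum_{i\in B}\psi_d(B)\chi_d(B-i)=(1+4/\sqrt5)^d. \tag{15}$$

For $d=1$, any three of the six vectors have squared determinant $\frac25(1\pm1/\sqrt5)$. The two absolute determinants are in the golden ratio $\tau$. The four triples containing a given pair have squared determinants summing to $8/5$, so two are of each kind. Hence there are five triples of each kind containing $g^1$, and five of each kind without it. Thus $\|\chi_1\|=1$ and

$$\rho_1=\frac{(1+2\tau)+\tau(2+\tau)}{1+\tau^2}=1+\frac4{\sqrt5}.$$

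Now expand a determinant of (14) that contains all the $y$ columns and the columns $S_a$ of block $a$. It vanishes unless each $S_a$ has the size of a basis or one less. If $R$ is the set of blocks of the former kind, the expansion gives, up to a common constant,

$$\psi_{d+1}(S_1,\dots,S_5)=\psi_1(R)\prod_{a\in R}\psi_d(S_a)\prod_{a\notin R}\chi_d(S_a).$$

The same formula holds for $\chi_{d+1}$ with $\chi_1(R)$ in place of $\psi_1(R)$. Both right sides have norm 1, so the constant is 1. Deleting a column gives a nonzero term of $\rho_{d+1}$ only if it removes its block from $R$. Summing gives $\rho_{d+1}=\rho_1\rho_d$, which proves (15).

*Step 2. The linear program.* Let $q$ be large, $n=2q\nu$, and $\kappa=1/(12\sqrt\nu)$. The variables are $z_{ij},z'_{ij}$ for $i\le\nu$ and $j\le q$, each with lower bound zero before relaxation. The equations are

$$z_{ij}+z'_{ij}=0,\qquad A^dX=\tfrac13\lambda\sqrt\nu\,g^d,\quad\text{where }X_i=\zeta_i+\frac1q\sum_jz_{ij}.$$

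The cost of $z_{ij}$ is $c_{ij}-\frac32\theta_i$, and that of $z'_{ij}$ is zero. For the moment take $c_{ij}$ uniform on $[-2,2]$ and $\zeta_i,\theta_i$ uniform on $[-\kappa,\kappa]$, all independent.

To bound the spread, restore the eliminated variables. List the columns of each subtree consecutively, followed by the variable at its root, and put $z_{ij}$ next to $z'_{ij}$. At most $3d+1$ equations cross any cut. Elimination only restricts us to bases containing the eliminated columns, so it does not increase the spread.

After relaxation, $-\xi_{ij}\le z_{ij}\le\xi'_{ij}$. The net unit cost of $z_{ij}$ is $\gamma_{ij}-\frac32\theta_i$, where $\gamma_{ij}=c_{ij}+\eta_{ij}-\eta'_{ij}$. Each $z_{ij}$ can take any value in $[-1,1]$, so the solution of least norm shows feasibility for $-1\le\lambda\le2$.

The optimal cost $\Phi(\lambda)$ is convex on this range, and $|\Phi|\le4n$. Since $c'=0$, its slope is $\mu$. Hence $G=\Phi'(1)-\Phi'(0)\le16n$, and $N$ is the number of breakpoints of $\Phi$ in $(0,1)$.

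*Step 3. The count.* Minimize over the $z_{ij}$ with $X$ fixed, and multiply the objective by $2/(3q)$. This gives a problem of the form (2) in $X$, with the same breakpoints. Call its reduced costs $V$. Its $i$th staircase is the translate by $(\zeta_i,\theta_i)$ of a staircase $\Gamma_i^0$, which is obtained by raising the $z_{ij}$ in increasing order of $\gamma_{ij}$.

The law of $\gamma_{ij}$ is symmetric, with density $1/4$ on $[-1,1]$, and $\mathrm E\xi_{ij}=4/3$. Let $q\to\infty$. By the strong law of large numbers and monotonicity, $\Gamma_i^0$ almost surely converges uniformly to the line $X_i+V_i=0$ on compact parts of $|X_i|<2/3$. Its number of corners per unit of $X_i$ is asymptotic to $3q/4$.

Condition on the $\Gamma_i^0$, so that only the translations are random. The assumptions of §3 then hold. At a given point, $4\kappa^2P_i$, $4\kappa^2Q_i$ and $4\kappa^2D_i$ are the horizontal length, vertical length and number of corners of $\Gamma_i^0$ in the square of side $2\kappa$ about that point. Thus, for $|X_i|\le1/2$,

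$$P_i,\ Q_i,\ \frac4{3q}D_i\ \longrightarrow\ F(X_i+V_i),\qquad F(t)=\frac{(2\kappa-|t|)_+}{4\kappa^2}.$$

Here $F$ is a probability density.

For fixed $\lambda$, the map $(X,p)\mapsto X+V$ is an affine bijection onto $\mathbb R^\nu$. For the volume element of §5, its Jacobian is $\det\big(A^d(A^d)^{\mathsf T}\big)=\sum_B\Delta_B^2$. Moreover, $X$ is the solution of least norm plus the projection of $X+V$ on the null space of $A^d$. Wherever $\prod_iF(X_i+V_i)>0$, it follows that $|X_i|\le\frac13+2\kappa\sqrt\nu=\frac12$ for all $i$.

Now sum the exact formula (11) over all junctions. Fatou's lemma, applied over $\Omega$ and over the $\Gamma_i^0$, gives

$$\liminf_{q\to\infty}\frac{2\,\mathrm EN}q\ \ge\ \frac34\cdot\frac{\sum_B\sum_{i\in B}\Delta_B\Delta_{B-i}}{\sum_B\Delta_B^2}=\frac34\cdot\frac{\sqrt\nu}3\,\rho_d.$$

By (15),

$$\liminf_{q\to\infty}\frac{\mathrm EN}{n}\ \ge\ \frac1{16}\Big(\frac45+\frac1{\sqrt5}\Big)^d>\frac{(1.24)^d}{16}.$$

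For large $q$, some fixed choice of $c_{ij},\zeta_i,\theta_i$ attains the stated bound, with only the relaxation left random. ∎

The best constant in Theorem 3(i) therefore lies between constant multiples of $(1.07)^k$ and $(3.42)^k$. Apart from the bounds on individual variables, the examples are trees of three-equation blocks in which adjacent blocks share one variable. So the linear bound depends on the periods being arranged in a line, and not merely on the small size of the links.

## 9. COMPARISON WITH EARLIER RESULTS

Smale [4] and Adler and Megiddo [5] bounded the average number of steps of the self-dual method on random problems. Haimovich [6] obtained a linear bound for parametric paths when the direction of every inequality is chosen at random. These results do not apply to a prescribed production model.

The smoothed analysis of Spielman and Teng [7] perturbs every matrix entry. In that model Bach and Huiberts [8] obtain $O(\sigma^{-1/2}d^{11/4}\log^{7/4}n)$ pivots for $d$ variables and $n$ inequalities. The use of Schwarz's inequality in §5 is akin to the balance between edge lengths and exterior angles introduced by Huiberts, Lee and Zhang [15]. Formulas (9)–(11) are changes of variables of the Kac–Rice type.

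The closest work is that of Kelner and Spielman [9] and of Bach, Black, Huiberts and Kafer [10]. The former perturb the right-hand side to obtain a randomized polynomial algorithm. The latter perturb the bounds within a tolerance, as working codes do, and obtain a polynomial count under scaling assumptions. The setting of §6 is close to theirs. Their results cover all matrices, whereas the present ones require bounded spread and reach the linear order.

Only pivots have been counted here. Arithmetic bounds for other algorithms, such as the nearly linear one for small treewidth [16] and the strongly polynomial one in [17], answer a different question. The paths followed here belong to modified problems, so no bound on the diameter of the original polyhedron is implied. The selection rule analyzed is the parametric one, and we do not know whether the largest-violation rule of [1] obeys a similar bound.
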